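\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\laws}{\mathcal{P}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\gain}{\mathcal{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\capa}{C_{\mathrm{sum}}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cum}{cum_4}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\br}{BR}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
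\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian and Non-Gaussian Equilibria of Rate Games]
{When Is Gaussian Signaling the Only Equilibrium of a Rate Maximization Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Game-theoretic models of multi-antenna networks usually take Gaussian signaling for granted and let each transmitter choose a covariance matrix. We study the game in which transmitters may choose any input law that meets their power constraint, with interference treated as noise. For multi-antenna Gaussian multiple access channels with bounded fading known at the receiver, we prove that a profile is a Nash equilibrium if and only if it is a sum-capacity-achieving input, even though the game's potential need not be concave. In particular, every received signal is Gaussian at equilibrium. A profile from which the users can gain a total of $\eps$ by deviating is within $O(\sqrt\eps)$ of the sum capacity. It follows that exponential learning over input densities with discount $\tau$, exact feedback and recurrent one-at-a-time updates converges to within $O(\tau)$ of the sum capacity. In static interference networks with invertible direct links, equilibria remain Gaussian under an explicit weak interference condition. By contrast, the symmetric two-user scalar channel has a non-Gaussian equilibrium for every cross gain above $1$ once the signal-to-noise ratio is small enough. Along a suitable family of low-power channels, non-Gaussian equilibria outperform the Gaussian one by an unbounded factor.
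\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Rate maximization games are the standard model of wireless networks that operate without a central controller. Each transmitter maximizes its own information rate, the signals of the others act as noise, and the network is expected to settle at a Nash equilibrium. For multiple access channels, these equilibria maximize a concave potential \cite{YRBC04,LEG08,BLDJD}, and they can be learned by water-filling or by matrix exponential methods \cite{GM15,MM15,MBNS17}. For interference channels, they are unique and attracting when the cross links are weak \cite{YGC02,SPB08}.

These results all concern a restricted game, in which signals are Gaussian and only their covariance is chosen. The restriction is what allows Gaujal and Mertikopoulos \cite{GM15} to treat rate maximization as a stochastic semidefinite program. It is justified by the fact that a Gaussian input is a best response to Gaussian interference \cite{Tel99}. This shows that equilibria of the restricted game survive when all input laws are allowed, but it does not show that there are no others. A best response to non-Gaussian interference is typically non-Gaussian, so users could conceivably lock each other into non-Gaussian signals.

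There are two reasons to take this possibility seriously. First, the sum rate of a multiple access channel is concave in each input law but not in all of them jointly. For discrete channels, stationary points of the multi-user Blahut--Arimoto algorithm \cite{RG04} need not be optimal \cite{BW11}, and computing the capacity region is NP-hard \cite{LALS20}. Second, non-Gaussian inputs are known to help when interference is treated as noise \cite{CV93,AZ12,DTD16}. These inputs are designed jointly, however, and the cited results do not establish that they are stable under selfish deviations. Berry and Tse \cite{BT11} study equilibria in a different model, where strategies are entire coding schemes and interference may be partly decoded. To our knowledge, the equilibria of the rate game with arbitrary input laws have not been determined even for the multiple access channel.

Our main result (Theorem~\ref{thm:main}) determines them for every multi-antenna Gaussian multiple access channel with bounded fading. The equilibria are exactly the inputs that achieve the sum capacity, and the distance of any profile from the sum capacity is controlled by the users' incentives to deviate. The reason is a hidden concavity. If every user blends a little capacity-achieving Gaussian signal into its input, the sum rate grows at a speed proportional to its distance from the optimum. To first order, this joint move is a sum of unilateral moves, so one of those must be profitable. We then show that the discounted exponential learning scheme of \cite{GM15}, run on densities with exact feedback, converges globally on this nonconvex, infinite-dimensional problem (Theorem~\ref{thm:learning}).

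In Section~\ref{sec:applications} we turn to networks with several receivers, where there is in general no potential. We prove that equilibria are still Gaussian under an explicit weak interference condition (Theorem~\ref{thm:weak}), and that the conclusion can fail under strong interference (Theorem~\ref{thm:strong}). For the symmetric two-user scalar channel with cross gain $a$, our results read as follows:
\begin{enumerate}
\item If $a^2\le 1/20$ or $a=1$, Gaussian signaling is the only equilibrium at every signal-to-noise ratio (SNR).
\item If $a>1$ and the SNR is small enough, there is a non-Gaussian equilibrium, and both users strictly prefer it to the Gaussian one.
\item Along a family of channels with vanishing SNR and growing interference, a nearly binary equilibrium attains a fraction $1-o(1)$ of the interference-free capacity. The Gaussian equilibrium attains a fraction $o(1)$.
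\end{enumerate}

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{The unrestricted rate game}

Consider $K$ users and a common receiver that observes
\begin{equation}
\label{eq:signal}
y=\sum_{k=1}^K H_kx_k+z .
\end{equation}
Here $x_k\in\R^{M_k}$ is the input of user $k$, $z\sim\normal(0,I_N)$ is the noise, and $H=(H_1,\dots,H_K)$ is a bounded random channel state, known at the receiver.\footnote{The complex model of \cite{GM15} is a special case, obtained by separating real and imaginary parts and rescaling.} The variables $x_1,\dots,x_K,z,H$ are independent. User $k$ may choose any law $\mu_k$ in
\[
\laws_k=\Big\{\text{probability measures $\nu$ on $\R^{M_k}$ with }\textstyle\int|x|^2\,d\nu\le P_k\Big\},\qquad P_k>0 .
\]
Its payoff is its ergodic rate under single user decoding:
\begin{equation}
\label{eq:game}
\tag{RG}
u_k(\mu)=I(x_k;y\mid H)=h(y\mid H)-h(y-H_kx_k\mid H).
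\end{equation}
Throughout, $h$ is differential entropy (equal to $-\infty$ for laws without a density), $D$ is relative entropy, and $\|\cdot\|$ is the operator norm.

The last term of \eqref{eq:game} does not depend on $\mu_k$, so the game has the exact potential
\[
\Phi(\mu)=h(y\mid H)-h(z).
\]
This is the sum rate under joint decoding. If $Q_k=\cov(x_k)$, then
\begin{equation}
\label{eq:gauss}
\Phi(\mu)\le G(Q):=\tfrac12\ex\log\det\Big(I+\sum\nolimits_kH_kQ_kH_k^\top\Big),
\end{equation}
with equality if and only if $y$ is Gaussian for almost every $H$. The sum capacity is $\capa=\max\{G(Q):Q_k\succeq0,\ \tr Q_k\le P_k\}$, and the maximizers are the equilibria of the restricted game.

We measure the instability of a profile by its \emph{total unilateral gain}
\begin{equation}
\label{eq:gain}
\gain(\mu)=\sum_{k=1}^K\ \sup_{\nu\in\laws_k}\big[\Phi(\nu;\mu_{-k})-\Phi(\mu)\big].
\end{equation}
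Thus $\mu$ is a Nash equilibrium if and only if $\gain(\mu)=0$. Finally, we fix a constant $\rho$ with $\sum_kP_k\|H_k\|^2\le\rho$ almost surely, and we set $\Gamma=N+\rho$. Note that $0\le\Phi\le\rho/2$.

\subsection{Entropy in Gaussian noise}

Let $y=u+z$, where $u$ is square-integrable and independent of $z$, and let $p$ be the density of $y$. Differentiating the convolution gives
\begin{equation}
\label{eq:score}
\nabla\log p(y)=-\ex[z\mid y],\qquad
\nabla^2\log p(y)=\Sigma-I,\quad\text{where }\Sigma=\cov(z\mid y).
\end{equation}
Hence the Fisher matrix $J=\cov(\nabla\log p(y))=-\ex\nabla^2\log p(y)$ satisfies $J\preceq I$. Also, $-\log p$ is nonnegative, and it grows at most quadratically by Jensen's inequality.

We will use three classical results.
\begin{enumerate}
\item \emph{Stam's inequality} \cite{Sta59,DCT91}: $h(y)\ge\frac12\log\det(2\pi eJ^{-1})$.
\item \emph{The entropy power inequality} in Lieb's form \cite{Lie78,DCT91}: for independent square-integrable $x,x'$ and $s\in(0,1)$, we have $h(\sqrt{1-s}\,x+\sqrt s\,x')\ge(1-s)h(x)+sh(x')$.
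\item \emph{Cram\'er's theorem} \cite{Cra36}: if a sum of independent random vectors is Gaussian, then so is each summand (degenerate Gaussians included).
\end{enumerate}
We also need two known continuity properties, the first of which is in the spirit of \cite{PW16}.

\begin{lemma}
\label{lem:cont}
\textup{(a)} If $\ex|u-u'|^2\le\delta^2$, then $|h(u+z)-h(u'+z)|\le\sqrt N\delta+\delta^2/2$.

\textup{(b)} The entropy $h(u+z)$ is weakly continuous in the law of $u$ on sets of bounded second moment. In particular, $\Phi$ is continuous on the weakly compact set $\prod_k\laws_k$.
\end{lemma}

\begin{proof}
For (a), start from $h(u'+z)\le-\ex\log p(u'+z)$ and expand around $u+z$, using $-\nabla^2\log p\preceq I$ and $\tr J\le N$. Then exchange $u$ and $u'$. For (b), weak convergence implies pointwise convergence of the densities $p_n$. Since $0\le-p_n\log p_n\le\min\{1,|y|p_n+e^{-|y|}\}$, the entropy integrals converge on balls and have uniformly small tails. The claim about $\Phi$ follows by dominated convergence in $H$.
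\end{proof}

\section{Algorithms and Results}
\label{sec:analysis}

\subsection{Equilibrium analysis}

Our main result is the following.

\begin{theorem}
\label{thm:main}
In the multiple access game \eqref{eq:game}, every profile $\mu\in\prod_k\laws_k$ satisfies
\begin{equation}
\label{eq:main}
\capa-\Phi(\mu)\le(N+\rho)\sqrt{8K\,\gain(\mu)} .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is a Nash equilibrium;
\item[(ii)] $\Phi(\mu)=\capa$;
\item[(iii)] the covariance profile of $\mu$ maximizes $G$ and, for almost every $H$, each received signal $H_kx_k$ is Gaussian.
\end{enumerate}
At an equilibrium, $x_k$ itself is Gaussian if $H_k$ is deterministic and nonzero, or is injective with positive probability, or has a row with a density.
\end{theorem}

\begin{remark}
The potential need not even be quasiconcave. Take two users with equal powers and $H_1=H_2=I_2$. It is optimal for them to send Gaussian signals along different coordinate axes, in either order. The midpoint of these two profiles is non-Gaussian, so it is strictly worse. The example also shows that equilibrium inputs of a complex channel need not be circularly symmetric.
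\end{remark}

\begin{remark}
The last assertion of the theorem needs some hypothesis. If $H_k$ selects one coordinate of $x_k$ at random, the payoffs depend only on the one-dimensional marginals of $x_k$.
\end{remark}

The proof tests a single family of deviations. Fix a feasible covariance profile $Q^*$, let $g_k\sim\normal(0,Q_k^*)$ be independent of everything else, and put
\begin{equation}
\label{eq:OU}
x_k(t)=e^{-t}x_k+\sqrt{1-e^{-2t}}\,g_k,\qquad t\ge0 .
\end{equation}
The law $\mu_k^t$ of $x_k(t)$ lies in $\laws_k$. This Ornstein--Uhlenbeck interpolation is familiar from entropic central limit theorems \cite{Bar86,CS91}; here it is applied to one user at a time. We first compute the sum of the users' initial rates of gain, and then show that no user's rate of gain can drop quickly.

In the next two lemmas, $H$ is fixed and the inputs are bounded and centered. Let $h_k(t)$ be the entropy of the output when only $x_k$ is replaced by $x_k(t)$, and let $p_t$ be its density. Write
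\[
B_k=H_kQ_k^*H_k^\top,\qquad W^*=I+\sum\nolimits_kB_k .
\]
The output is a bounded vector plus a nondegenerate Gaussian. Hence $\log p_t$ and its derivatives grow polynomially, which justifies the differentiations and integrations by parts below. The signal $s=H_kx_k(t)$ evolves with generator $L=\Delta_k-s\cdot\nabla$, where $\Delta_k=\tr(B_k\nabla^2)$. Therefore
\begin{equation}
\label{eq:derivs}
h_k'(t)=-\ex[L\log p_t],\qquad
h_k''(t)=-\ex[L^2\log p_t]-\int\frac{(\partial_tp_t)^2}{p_t},
\end{equation}
where $\log p_t$ is evaluated at the output and $L$ acts on the summand $s$.

\begin{lemma}
\label{lem:first}
We have $\sum_kh_k'(0)\ge\log\det(2\pi eW^*)-2h(y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivs}, $h_k'(0)=\tr(B_kJ)+\ex[H_kx_k\cdot\nabla\log p(y)]$. Now $\sum_kH_kx_k=y-z$, and integration by parts gives $\ex[y\cdot\nabla\log p(y)]=-N$ and $\ex[z\cdot\nabla\log p(y)]=-\tr J$. Hence
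\[
\sum\nolimits_kh_k'(0)=\tr(W^*J)-N\ge\log\det(W^*J),
\]
and Stam's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:second}
For all $k$ and $t\ge0$, we have $h_k''(t)\ge-16\Gamma^2$.
\end{lemma}

\begin{proof}
In this proof $y$ denotes the output at time $t$, and $f=\log p_t$. Choose coordinates in which $B_k$ is diagonal. The quantities $\tr B_k$, $\ex|s|^2$ and $\ex|y-z|^2$ are all at most $\rho$.

Integration by parts in $z$ gives $\ex[L\varphi(y)]=\ex[\varphi(y)A]$ for test functions $\varphi$, where $A=z^\top B_kz-\tr B_k-s\cdot z$. Thus $\partial_tp_t/p_t=\ex[A\mid y]$, and
\begin{equation}
\label{eq:fisher-t}
\int(\partial_tp_t)^2/p_t\le\ex A^2\le2\rho^2+\ex|s|^2 .
\end{equation}
Next,
\[
L^2f=\Delta_k^2f-2s\cdot\nabla\Delta_kf-2\Delta_kf+s\cdot\nabla f+s^\top\nabla^2f\,s .
\]
In the first two terms, move all derivatives but one onto the density of $z$. Since $\ex(\partial_if)^2\le1$, the Cauchy--Schwarz inequality gives $|\ex\partial_i^2\partial_j^2f|\le\sqrt6$ and
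\[
|\ex[s\cdot\nabla\partial_i^2f]|=\big|\ex\big[\partial_if\,\big(z_i(s\cdot z)-s_i\big)\big]\big|\le\sqrt{2\rho}.
\]
The expectations of the first four terms therefore add up to at most
\begin{equation}
\label{eq:four}
\sqrt6\rho^2+2\sqrt2\rho^{3/2}+2\rho+\sqrt{\rho N}.
\end{equation}

By \eqref{eq:score}, the last term has expectation $\ex[s^\top\Sigma s]-\ex|s|^2$. We must bound it without using a fourth moment of $s$. Put $n=y-s$, which is independent of $s$. Since $\Sigma\succeq0$,
\[
s^\top\Sigma s\le y^\top\Sigma y+2|s|\,|n|\tr\Sigma .
\]
Here $\ex[y^\top\Sigma y]=\ex\var(y\cdot z\mid y)\le\var(y\cdot z)\le\rho+2N$. Moreover, $\ex[|s|^2|n|^2]\le\rho\Gamma$ and $\ex(\tr\Sigma)^2\le\ex|z|^4\le3N^2$. Thus $\ex[s^\top\Sigma s]\le(2+2\sqrt3)\Gamma^2$. Adding \eqref{eq:fisher-t} and \eqref{eq:four}, and using $\Gamma\ge1$, we get
\[
-h_k''(t)\le\big(2+\sqrt6+2\sqrt2+2+\tfrac12+2+2\sqrt3\big)\Gamma^2\le16\Gamma^2.\qedhere
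\]
\end{proof}

\begin{proposition}
\label{prop:key}
For every profile $\mu$, every feasible $Q^*$ and every $t\ge0$,
\begin{equation}
\label{eq:key}
\sum_k\big[\Phi(\mu_k^t;\mu_{-k})-\Phi(\mu)\big]\ge2t\,[G(Q^*)-\Phi(\mu)]-8K\Gamma^2t^2 .
\end{equation}
\end{proposition}

\begin{proof}
For bounded centered inputs, combine Lemmas~\ref{lem:first} and~\ref{lem:second} with Taylor's formula, and average over $H$. In general, centering the inputs preserves feasibility and changes no term of \eqref{eq:key}. A centered input is the $L^2$ limit of its conditional expectations with respect to finite partitions, and these are bounded, centered and feasible. Lemma~\ref{lem:cont}(a) allows us to pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q^*$ maximize $G$. The left side of \eqref{eq:key} is at most $\gain(\mu)$, and the choice $t=(\capa-\Phi(\mu))/(8K\Gamma^2)$ gives \eqref{eq:main}. So (i) implies (ii). The converse holds because $\Phi$ is a potential. The equivalence of (ii) and (iii) follows from the equality case of \eqref{eq:gauss} and Cram\'er's theorem.

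For the last assertion, the injective case is immediate. If $H_k\ne0$ is deterministic, an optimal $Q_k$ spends no power on $\ker H_k$, since moving that power elsewhere strictly increases $G$. Then $x_k$ is an affine function of $H_kx_k$. If a row of $H_k$ has a density, the set of vectors $v$ for which $v\cdot x_k$ is Gaussian has positive Lebesgue measure. It contains a basis, so $x_k$ has all exponential moments and its characteristic function is real-analytic. On that set, it agrees with the characteristic function of the Gaussian with the same mean and covariance. Hence the two agree everywhere.
\end{proof}

Inequality \eqref{eq:main} gives a convergence rate for the analogue of iterative water-filling over arbitrary laws, from any starting profile.

\begin{corollary}
\label{cor:BR}
Suppose that one user revises at each epoch, and that each user is selected with conditional probability at least $q>0$. Suppose also that the revising user secures at least a fraction $\alpha>0$ of its best unilateral gain. Then, after $n\ge1$ revisions,
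\[
\ex[\capa-\Phi(\mu(n))]\le\frac{8K\Gamma^2}{\alpha qn}.
\]
\end{corollary}

\begin{proof}
Let $e_n$ be the left side and $c=\alpha q/(8K\Gamma^2)$. By \eqref{eq:main} and Jensen's inequality, $e_{n+1}\le e_n-ce_n^2$. Hence $1/e_{n+1}\ge1/e_n+c$ as long as $e_{n+1}>0$.
\end{proof}

\subsection{Distributed learning of input laws}

We now replace the score matrices of \cite{GM15} by score functions $Y_k\colon\R^{M_k}\to\R$. At each epoch, one user $k$ performs the discounted exponential learning step
\begin{equation}
\label{eq:DXL}
\tag{DXL}
\begin{aligned}
Y_k^+(x)&=Y_k(x)+\gamma\big(v_k(x)-\tau Y_k(x)\big)-\lambda|x|^2,\\
\mu_k^+(x)&=\exp(Y_k^+(x))\Big/\int\exp(Y_k^+),
\end{aligned}
\end{equation}
where:
\begin{enumerate}
\item $v_k(x)=-\ex\log p_H\big(H_kx+\sum_{j\ne k}H_jx_j+z\big)$, with $p_H$ the current density of $y$ given $H$. Up to a constant, this is the gradient of $u_k$ with respect to $\mu_k$.
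\item $\tau>0$ is the discount, and $0<\gamma\le1/(1+\tau)$ is the step size.
\item $\lambda$ is the least nonnegative number for which $\mu_k^+$ is well defined and lies in $\laws_k$.
\end{enumerate}
The limiting case $\tau=0$, $\gamma=1$ is a power-constrained multi-user Blahut--Arimoto step. We start from densities $\mu_k(0)\propto\exp(Y_k)$ in $\laws_k$ whose scores satisfy $|Y_k(x)|\le C(1+|x|^2)$ for some $C$. Each update preserves this property, possibly with a new constant.

\begin{assumption}
\label{asm:schedule}
For every $m$ there is a $B$ such that infinitely many blocks of $B$ consecutive epochs contain at least $m$ revisions by every user.
\end{assumption}

This holds for round-robin updates. It also holds almost surely if the revising user follows an irreducible Markov chain. Define
\[
\Phi_\tau(\mu)=\Phi(\mu)+\tau\sum\nolimits_kh(\mu_k),\qquad
G_\tau(Q)=G(Q)+\frac\tau2\sum\nolimits_k\log\det(2\pi eQ_k).
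\]
The function $G_\tau$ is strictly concave. Let $Q^\tau$ be its unique feasible maximizer, and note that $\tr Q_k^\tau=P_k$.

\begin{theorem}
\label{thm:learning}
With the above initialization and step size, \eqref{eq:DXL} is well defined. Under Assumption~\ref{asm:schedule}, its iterates satisfy $\kl{\mu_k(n)}{\normal(0,Q_k^\tau)}\to0$ for every $k$, and
\[
\lim_{n\to\infty}\Phi(\mu(n))\ge\capa-\frac\tau2\sum\nolimits_kM_k .
\]
\end{theorem}

The proof shows that the discount keeps every useful deviation within bounded relative entropy of the current iterate. A profitable deviation therefore cannot persist, and Proposition~\ref{prop:key} turns this into global optimality. We begin with a version of the three-point inequality of Bregman proximal methods \cite{MD04,LFN18}.

\begin{lemma}
\label{lem:three}
The step \eqref{eq:DXL} is well defined. Writing $F(\nu)=\Phi_\tau(\nu;\mu_{-k})$, every $\nu\in\laws_k$ of finite entropy satisfies
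\begin{equation}
\label{eq:three}
\gamma\,[F(\nu)-F(\mu_k^+)]\le(1-\gamma\tau)\kl{\nu}{\mu_k}-\kl{\nu}{\mu_k^+}.
\end{equation}
\end{lemma}

\begin{proof}
For $\nu$ with finite entropy and second moment, set
\[
S(\nu)=\gamma\int v_k\,d\nu+\gamma\tau h(\nu)-(1-\gamma\tau)\kl{\nu}{\mu_k}.
\]
Let $y_\nu$ be the output when user $k$ plays $\nu$. Then $\int v_k\,d\nu$ equals $h(y_\nu\mid H)$ plus the conditional relative entropy of $y_\nu$ with respect to $y$. By data processing, the latter lies between $0$ and $\kl{\nu}{\mu_k}$. Since $\gamma\le1-\gamma\tau$, there is a constant $c_0$ such that
\begin{equation}
\label{eq:sandwich}
\gamma F(\nu)-(1-\gamma\tau)\kl{\nu}{\mu_k}\le S(\nu)-c_0\le\gamma F(\nu).
\end{equation}

Let $Z(\lambda)=\int\mu_k^{1-\gamma\tau}e^{\gamma v_k-\lambda|x|^2}dx$. If $\nu$ is the normalized restriction of the integrand to a ball, the logarithm of the integral over that ball is $S(\nu)-\lambda\int|x|^2d\nu$. By \eqref{eq:sandwich}, $S(\nu)$ grows at most logarithmically in $\int|x|^2d\nu$. So $Z(\lambda)<\infty$ for all $\lambda>0$.

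The power $-(\log Z)'(\lambda)$ is continuous and strictly decreasing on $(0,\infty)$, and it tends to $0$ at infinity. Either it equals $P_k$ at some $\lambda>0$, or it stays below $P_k$. In the second case $\lambda=0$ is admissible, by monotone convergence. Thus the step is well defined and $\lambda(P_k-\int|x|^2d\mu_k^+)=0$.

Finally, a direct computation gives $\kl{\nu}{\mu_k^+}=\log Z(\lambda)+\lambda\int|x|^2d\nu-S(\nu)$. Subtracting the same identity for $\nu=\mu_k^+$ yields $\kl{\nu}{\mu_k^+}\le S(\mu_k^+)-S(\nu)$ on $\laws_k$. Now apply \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Taking $\nu=\mu_k$ in \eqref{eq:three} shows that each step increases $\Phi_\tau$ by at least $\kl{\mu_k}{\mu_k^+}/\gamma$. Since $\Phi_\tau$ is bounded above, it converges, and the total variation distance between successive iterates tends to $0$. By Lemma~\ref{lem:cont}(b), $\Phi$ is uniformly continuous. Hence the increments of $\Phi(\mu(n))$ vanish, and so do those of each $h(\mu_j(n))$. For the same reason, the increments of $\Phi(\nu;\mu_{-k}(n))$ vanish uniformly in $\nu$.

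Suppose $\Phi_\tau(\nu;\mu_{-k}(n))\ge\Phi_\tau(\mu(n))$ for some $n$. The right side is at least $\Phi_\tau(\mu(0))$, so $h(\nu)\ge-c_1$ for a constant $c_1$. For all $\nu\in\laws_k$ with $h(\nu)\ge-c_1$, inequality \eqref{eq:three} gives, at every revision of user $k$,
\[
\kl{\nu}{\mu_k^+}\le(1-\gamma\tau)\kl{\nu}{\mu_k}+\gamma c_2 ,
\]
where $c_2$ is another constant. Our initialization bounds $\kl{\nu}{\mu_k(0)}$ uniformly over these $\nu$. Hence $\kl{\nu}{\mu_k(n)}\le c_3$ for all such $\nu$ and all $n$.

Define $\gain_\tau$ by \eqref{eq:gain} with $\Phi_\tau$ in place of $\Phi$. Fix $m$, and let $n$ be the start of a block as in Assumption~\ref{asm:schedule}. Suppose $\nu$ improves $\Phi_\tau$ by $\delta\ge0$ for user $k$ at time $n$. By the first paragraph, the left side of \eqref{eq:three} is at least $\gamma(\delta-o(1))$ at each revision of $k$ in the block. Here $o(1)$ is uniform in $\nu$ as $n\to\infty$. Summing over the first $m$ revisions gives $m\gamma(\delta-o(1))\le c_3$. Since $m$ is arbitrary, $\liminf_n\gain_\tau(\mu(n))=0$.

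Now apply Proposition~\ref{prop:key} with $Q^*=Q^\tau$. The entropy power inequality gives $h(\mu_k^t)-h(\mu_k)\ge(1-e^{-2t})[h(g_k)-h(\mu_k)]$. Since $0\le2t-(1-e^{-2t})\le2t^2$ and $G(Q^\tau)-\Phi(\mu)\ge-\rho/2$, we obtain
\[
\gain_\tau(\mu)\ge(1-e^{-2t})\,[G_\tau(Q^\tau)-\Phi_\tau(\mu)]-9K\Gamma^2t^2 .
\]
Take the lower limit along the iterates, divide by $t$, and let $t\to0$. This yields $\lim_n\Phi_\tau(\mu(n))\ge G_\tau(Q^\tau)$.

Let $\hat\mu_k$ be the Gaussian with the mean and covariance $Q_k$ of $\mu_k$. By \eqref{eq:gauss},
\[
\Phi_\tau(\mu)\le G_\tau(Q)-\tau\sum\nolimits_k\kl{\mu_k}{\hat\mu_k}.
\]
Hence $Q(n)\to Q^\tau$ and $\kl{\mu_k(n)}{\hat\mu_k(n)}\to0$. The means tend to $0$ because $\tr Q_k^\tau=P_k$. This proves convergence in relative entropy, and so $\Phi(\mu(n))\to G(Q^\tau)$. Finally, concavity of $G$ and first-order optimality of $Q^\tau$ give, for every feasible $Q$,
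\[
G(Q)-G(Q^\tau)\le\frac\tau2\sum\nolimits_k\tr\big[(Q_k^\tau)^{-1}(Q_k^\tau-Q_k)\big]\le\frac\tau2\sum\nolimits_kM_k.\qedhere
\]
\end{proof}

\section{Applications to Interference Networks}
\label{sec:applications}

\subsection{Problem formulation}

Suppose now that each user has its own receiver, which observes
\begin{equation}
\label{eq:IC}
y_k=\sum_{j=1}^KH_{kj}x_j+z_k,\qquad z_k\sim\normal(0,I_N).
\end{equation}
The $H_{kj}$ are deterministic real $N\times N$ matrices, and each $H_{kk}$ is invertible. User $k$ chooses $\mu_k\in\laws_k$ to maximize $I(x_k;y_k)$, or equivalently $h(y_k)$. Lemma~\ref{lem:first} is no longer available, because different users care about different entropies. Our analysis rests instead on a tail bound for best responses that holds for all interference of finite variance.

\begin{lemma}
\label{lem:tails}
Let $H$ be invertible, and let $n$ be the sum of a standard Gaussian vector and an independent square-integrable vector. Suppose $x$, independent of $n$, maximizes the entropy of $y=Hx+n$ subject to $\ex|x|^2\le P$. Put $W=\cov(y)$ and $\xi=W^{-1/2}Hx$. Then $\ex x=0$, $\ex|x|^2=P$, and
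\begin{equation}
\label{eq:subg}
\ex e^{u\cdot\xi}\le e^{|u|^2/2}\qquad\text{for all }u\in\R^N .
\end{equation}
\end{lemma}

\begin{proof}
The optimal entropy is a concave nondecreasing function of the power budget. Let $\lambda/2\ge0$ be a supergradient at $P$. Then every square-integrable input $x'$ satisfies
\begin{equation}
\label{eq:price}
h(Hx'+n)-h(y)\le\tfrac\lambda2(\ex|x'|^2-P)\le\tfrac\lambda2(\ex|x'|^2-\ex|x|^2).
\end{equation}
First take $x'=x+\sqrt s\,gv$, where $v\in\R^N$ and $g$ is an independent standard normal variable. The left side equals $I(g;Hx'+n)$. By linear estimation of $g$, it is at least $\frac12\log(1+s|W^{-1/2}Hv|^2)$. Letting $s\to0$ gives $\lambda|v|^2\ge|W^{-1/2}Hv|^2$. In particular $\lambda>0$, and the choice $x'=x$ shows that $\ex|x|^2=P$.

Next, let $\mu$ be the law of $x$. Let $\nu=f\mu$ be a probability measure with $f$ bounded, and let $m$ be its mean. Draw $b\in\{0,1\}$ with $\prob(b=1\mid x)=sf(x)$, and take $x'=x-bm$. Then $\ex|x'|^2=\ex|x|^2-s|m|^2$, while
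\[
h(Hx'+n)\ge h(y\mid b)\ge h(y)-I(b;x)=h(y)-s\kl{\nu}{\mu}-O(s^2).
\]
So \eqref{eq:price} gives $\kl{\nu}{\mu}\ge\lambda|m|^2/2\ge|\ex_\nu\xi|^2/2$. Choosing $f$ proportional to $e^{u\cdot\xi}\mathbf 1\{|\xi|\le r\}$, we get
\[
\log\ex[e^{u\cdot\xi};\,|\xi|\le r]=u\cdot\ex_\nu\xi-\kl{\nu}{\mu}\le|u|^2/2 .
\]
Letting $r\to\infty$ proves \eqref{eq:subg}, which in turn forces $\ex\xi=0$.
\end{proof}

\subsection{Weak interference}

Given a profile, put $W_k=\cov(y_k)$ and define the normalized cross gains
\[
T_{kj}=W_k^{-1/2}H_{kj}H_{jj}^{-1}W_j^{1/2}.
\]

\begin{theorem}
\label{thm:weak}
Suppose that a Nash equilibrium of the network \eqref{eq:IC} satisfies
\begin{equation}
\label{eq:weak}
\sum_{j\ne k}\|T_{kj}\|^2\le\frac1{10(N+1)}\qquad\text{for all }k.
\end{equation}
Then all its inputs are Gaussian.
\end{theorem}

\begin{remark}
Condition \eqref{eq:weak} can be checked without knowing the equilibrium. With $w_k=1+\sum_jP_j\|H_{kj}\|^2$, we have $I\preceq W_k\preceq w_kI$, so $\|T_{kj}\|^2\le w_j\|H_{kj}H_{jj}^{-1}\|^2$. If $N=1$, Lemma~\ref{lem:tails} gives $W_k=w_k$, and the condition becomes $\sum_{j\ne k}(H_{kj}/H_{jj})^2w_j\le w_k/20$. In that case $(\normal(0,P_k))_k$ is the only equilibrium.
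\end{remark}

The proof is a contraction argument in Hermite coordinates, which were used for local perturbations of Gaussian networks in \cite{AZ12}. For a centered sub-Gaussian vector $X$, define the entire function
\[
m_X(\zeta)=\ex[e^{\zeta^\top X}]\,e^{-\zeta^\top\cov(X)\zeta/2},\qquad\zeta\in\C^N .
\]
It is multiplicative over independent sums, and $m_X-1$ vanishes to third order at $0$. Moreover, $m_X\equiv1$ if and only if $X$ is Gaussian.

Let $\phi$ be the standard Gaussian density. The Bargmann transform, which sends $f$ to $\int f(x)e^{\zeta^\top x-\zeta^\top\zeta/2}\phi(x)\,dx$, is an isometry from $L^2(\phi)$ onto the entire functions in $L^2(\pi^{-N}e^{-|\zeta|^2})$. Every $F$ in the latter space satisfies $|F(\zeta)|\le\|F\|e^{|\zeta|^2/2}$ \cite{Bar61}. If $X$ has identity covariance and density $p$, it follows that
\begin{equation}
\label{eq:bargmann}
\kl{p}{\phi}\le\int\frac{(p-\phi)^2}{\phi}=\pi^{-N}\int_{\C^N}|m_X-1|^2e^{-|\zeta|^2}d\zeta .
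\end{equation}
Indeed, when the right side is finite, uniqueness of Fourier transforms identifies the preimage of $m_X-1$ as $p/\phi-1$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Put $\theta^2=1/(10(N+1))$, $\xi_j=W_j^{-1/2}H_{jj}x_j$ and $m_j=m_{\xi_j}$. Lemma~\ref{lem:tails} and the bound $\cov(\xi_j)\preceq I$ give $|m_j(\zeta)|\le e^{|\zeta|^2/2}$. Therefore
\[
\delta=\max_j\sup_\zeta|m_j(\zeta)-1|\,e^{-2|\zeta|^2}
\]
is finite. We show that $\delta=0$.

Apply the Schwarz lemma on complex lines in the ball $|\zeta|^2\le3/4$, and use the definition of $\delta$ outside this ball. Since $(4e/3)^{3/2}<7$, we get $|m_j(\zeta)-1|\le7\delta|\zeta|^3e^{2|\zeta|^2}$ everywhere. Let $n_k(\zeta)=\prod_{j\ne k}m_j(T_{kj}^\top\zeta)$. Telescoping the product and using \eqref{eq:weak} gives
\[
|n_k(\zeta)-1|\le7\delta\theta^3|\zeta|^3e^{2\theta^2|\zeta|^2}.
\]
Consequently, the norm $\chi_k$ of $n_k-1$ in $L^2(\pi^{-N}e^{-|\zeta|^2})$ satisfies
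\begin{equation}
\label{eq:chi}
\chi_k\le7\delta\theta^3\sqrt{N(N+1)(N+2)}\,(1-4\theta^2)^{-(N+3)/2}.
\end{equation}

The normalized output
\[
\eta_k=W_k^{-1/2}y_k=\xi_k+\sum\nolimits_{j\ne k}T_{kj}\xi_j+W_k^{-1/2}z_k
\]
has identity covariance and $m_{\eta_k}=m_kn_k$. If user $k$ switches to a Gaussian input with the same covariance, this function becomes $n_k$. The switch cannot increase the output entropy. So \eqref{eq:bargmann} shows that the density $p$ of $\eta_k$ satisfies
\[
\int(\sqrt p-\sqrt\phi)^2\le\kl{p}{\phi}\le\chi_k^2 .
\]
By \eqref{eq:subg}, $\ex e^{u\cdot\eta_k}\le e^{(2+\theta^2)|u|^2/2}$. Writing $p-\phi=(\sqrt p-\sqrt\phi)(\sqrt p+\sqrt\phi)$, the Cauchy--Schwarz inequality gives
\[
|m_kn_k-1|\le2\chi_ke^{(2+\theta^2)|\operatorname{Re}\zeta|^2}\,\big|e^{-\zeta^\top\zeta/2}\big|\le2\chi_ke^{2|\zeta|^2}.
\]
Also, $|m_k|\,|n_k-1|\le\chi_ke^{|\zeta|^2}$. Since $m_k-1=(m_kn_k-1)-m_k(n_k-1)$, we conclude that $\delta\le3\max_k\chi_k$.

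For $N=1$, \eqref{eq:chi} now gives $\delta\le21\sqrt6\cdot20^{-3/2}(5/4)^2\delta\le0.9\,\delta$. For $N\ge2$, note that $N(N+2)\le(N+1)^2$ and that the last factor of \eqref{eq:chi} decreases with $N$. Hence $\delta\le21\cdot10^{-3/2}(15/13)^{5/2}\delta\le0.96\,\delta$. In both cases $\delta=0$.
\end{proof}

\subsection{Strong interference}

We finally consider the real scalar channel
\begin{equation}
\label{eq:sym}
y_1=x_1+ax_2+z_1,\qquad y_2=x_2+ax_1+z_2,\qquad P_1=P_2=P .
\end{equation}
Its Gaussian equilibrium gives each user the rate $u_G=\frac12\log\big(1+P/(1+a^2P)\big)$. This is the only equilibrium if $a^2\le1/20$ (Theorem~\ref{thm:weak}). It is also the only one if $a=1$, since the payoffs are then those of a multiple access game (Theorem~\ref{thm:main}).

\begin{theorem}
\label{thm:strong}
Consider the game \eqref{eq:sym}.
\begin{enumerate}
\item[(a)] Fix $a>1$. For all sufficiently small $P$, there is a Nash equilibrium with
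\[
\ex x_1^4=P^2+O(P^3),\qquad\ex x_2^4=(3+2a^4)P^2+O(P^3).
\]
Both inputs are non-Gaussian, and both rates strictly exceed $u_G$.
\item[(b)] Let $P=e^{-A^5}$ and $a=A/\sqrt P$. For all sufficiently large $A$, there is a symmetric Nash equilibrium whose common rate $u$ satisfies, as $A\to\infty$,
\[
u=(1-o(1))\,\tfrac12\log(1+P),\qquad u/u_G=(1-o(1))(1+A^2).
\]
\end{enumerate}
\end{theorem}

We obtain both equilibria as fixed points in a small convex set of nearly binary laws. Put
\[
\eps=\sqrt P,\qquad V=1+(1+a^2)P,\qquad R=\log(1/P).
\]
Let $\sym$ be the set of symmetric laws with $\ex x^2=P$ and $\ex e^{ux}\le e^{Vu^2/2}$ for all $u$. Let
\[
\sym_0=\{\mu\in\sym:\ex(|x|-\eps)^2\le P^{12}\}.
\]
Both sets are convex and weakly compact, and both contain the uniform law on $\{\pm\eps\}$.

A best response to $\mu\in\sym$, among all laws of power at most $P$, exists by Lemma~\ref{lem:cont}(b). Strict concavity of entropy determines its output law. The characteristic function of the interference plus noise is entire, so it is nonzero on a dense subset of $\R$. Hence the best response $\br(\mu)$ is unique, and therefore symmetric. It lies in $\sym$ by Lemma~\ref{lem:tails}. As the unique maximizer of a continuous function on a compact set, it depends continuously on $\mu$. By the Schauder--Tychonoff theorem, it thus suffices to show that $\br\circ\br$ or $\br$ maps $\sym_0$ into itself.

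To that end, fix $\mu\in\sym$. Let $w$ be $a$ times a sample from $\mu$, let $s$ be an independent random sign, and let $U=w+\eps s$. The density of $U+z$ is $\phi e^\psi$, where
\[
\psi(y)=\log\ex e^{Uy-U^2/2},\qquad-\tfrac12\ex U^2\le\psi(y)\le\tfrac12y^2 .
\]
Define
\[
\ell(x)=\ex\psi(x+w+z),\qquad\kappa=\ell'(\eps)/\eps,\qquad r(x)=\ell(x)-\ell(\eps)-\tfrac\kappa2(x^2-P).
\]
The function $\ell$ is even, convex and smooth, so $\kappa\ge0$. Its derivatives are $\ell^{(j)}(x)=\ex[\psi(x+w+z)\He_j(z)]$, where the $\He_j$ are the monic Hermite polynomials.

\begin{lemma}
\label{lem:binary}
Let $P$ be smaller than a suitable absolute constant, and let $V\le\sqrt R$. Suppose that
\begin{equation}
\label{eq:criterion}
\kappa\le1,\qquad\ell^{(4)}\ge24P^3\ \text{on }[-1,1],\qquad r(x)\ge P^4x^2\ \text{for }1\le|x|\le R .
\end{equation}
Then $\br(\mu)\in\sym_0$.
\end{lemma}

\begin{proof}
For every centered input $x$ of variance $P$, comparison with the density $\phi e^\psi$ gives
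\[
h(x+w+z)\le\tfrac12\log2\pi+\tfrac12V-\ex\ell(x),
\]
with equality for the binary input. Thus $x\sim\br(\mu)$ satisfies $\ex r(x)\le0$.

The function $v\mapsto\ell(\sqrt v)$ has derivative $\kappa/2$ at $v=P$. Since $\ell'''(0)=0$, its second derivative at $v=x^2\le1$, $x>0$, is
\[
\frac1{4x^3}\int_0^xt\,\ell'''(t)\,dt\ge2P^3 .
\]
So $r(x)\ge P^3(x^2-P)^2$ on $[-1,1]$, and hence $r(x)\ge P^4(|x|-\eps)^2$ on $[-R,R]$. Outside this interval, $r(x)\ge-x^2$. The sub-Gaussian bound now gives
\[
\ex(|x|-\eps)^2\le2P^{-4}\ex[x^2;\,|x|>R]\le4P^{-4}(R^2+2V)e^{-R^2/(2V)}\le P^{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}\textup{(a)}]
Constants in this proof depend only on $a$. Write $\cum(X)=\ex X^4-3(\ex X^2)^2$ for centered $X$. Let the law of $x_1$ lie in $\sym_0$, and let $x_2$ be a best response to it.

\emph{Step 1: the second user cancels the fourth cumulant of its interference.}
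Let $T$ be a symmetric three-point variable with $\ex T^2=1$ and $\ex T^4=3+2a^4$. The first five moments of $T+as$ are those of a Gaussian. So $X=(\eps(T+as)+z)/\sqrt V$ satisfies $|m_X(\zeta)-1|\le CP^3|\zeta|^6e^{CP|\zeta|^2}$, and \eqref{eq:bargmann} gives
\[
h(\eps T+a\eps s+z)\ge\tfrac12\log(2\pi eV)-O(P^6).
\]
By Lemma~\ref{lem:cont}(a), this remains true with $x_1$ in place of $\eps s$. Since $x_2$ does at least as well as $\eps T$, the relative entropy of $y_2$ with respect to $\normal(0,V)$ is $O(P^6)$.

Both of these laws are uniformly sub-Gaussian. By the Cauchy--Schwarz argument in the proof of Theorem~\ref{thm:weak}, the means of any fixed function of at most exponential growth differ by $O(P^3)$ under them. Gaussian smoothing maps polynomials times $e^{cy}$ onto the same class of functions. Hence, for $f(u)=u^4$ and for $f(u)=u^6\cosh(2au)$,
\[
\ex f(x_2+ax_1)=\ex f\big(\sqrt{V-1}\,z\big)+O(P^3).
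\]
The first choice gives $\cum(x_2)+a^4\cum(x_1)=O(P^3)$. The second function is convex, so Jensen's inequality gives $\ex[x_2^6\cosh(2ax_2)]=O(P^3)$. Moreover,
\[
\ex(x_1^2-P)^2\le\big(\ex(|x_1|-\eps)^2\big)^{1/2}\big(\ex(|x_1|+\eps)^6\big)^{1/2}=O(P^6).
\]
This proves the two moment formulas of the theorem. For $w=ax_2$ and $U=w+\eps s$, it also gives
\begin{equation}
\label{eq:U}
\cum(U)=2(a^8-1)P^2+O(P^3),\qquad\ex[U^6e^{2|U|}]=O(P^3).
\end{equation}

\emph{Step 2: the first user's response is again nearly binary.}
Put
\[
t(u,y)=e^{-u^2/2}\cosh(uy)-1-\tfrac12u^2\He_2(y)-\tfrac1{24}u^4\He_4(y).
\]
We claim that, for all $u,y$ and all $|v|\le2$,
\begin{equation}
\label{eq:t}
t(u,y)\ge-Cu^6(1+|y|)^6,\qquad\ex\big[|t(u,v+z)|(1+z^4)\big]\le Cu^6e^{2|u|}.
\end{equation}
For $|u|\le1$, Taylor's formula gives $|t(u,y)|\le Cu^6(1+|y|)^6e^{|uy|}$. This proves the first bound when $|u|(1+|y|)\le1$, and the second when $|u|\le1$. In the remaining cases, the first bound follows by dropping the positive leading term of $t$. The second follows by estimating each term separately, using $\ex[e^{u(v+z)-u^2/2}(1+z^4)]=e^{uv}\ex[1+(z+u)^4]$.

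Let $\sigma_j=\ex U^j$. By symmetry of $U$,
\[
e^{\psi(y)}=1+\tfrac12\sigma_2\He_2(y)+\tfrac1{24}\sigma_4\He_4(y)+\ex t(U,y).
\]
For $|y|\le3R$ and small $P$, both $e^\psi$ and the sum of the first three terms are at least $1/2$. Set $\psi_0=\frac12\sigma_2\He_2+\frac1{24}\sigma_4\He_4-\frac18\sigma_2^2\He_2^2$. Taking logarithms and using \eqref{eq:U} and \eqref{eq:t}, we find on this range that
\[
-CP^3R^6\le\psi(y)-\psi_0(y)\le CP^3R^6+2\ex|t(U,y)| .
\]
Now let $\ell_0(x)=\ex\psi_0(x+w+z)$. We have $|\psi|+|\psi_0|\le C(1+y^4)$ everywhere, and $\ex w^6=O(P^3)$. So for $|x|\le R$, the event $\{|w|>1\text{ or }|z|>R\}$ contributes $O(P^3R^4)$ to the Hermite formulas for $\ell$, $\ell_0$ and their first four derivatives. Off this event, we use the previous display and \eqref{eq:t}. The result is
\[
\|\ell-\ell_0\|_{C^4[-1,1]}=O(P^3R^6),\qquad\ell\ge\ell_0-O(P^3R^6)\ \text{ on }[-R,R].
\]

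The function $\ell_0$ is an even quartic with quadratic coefficient $O(P)$ and leading coefficient $c_4=\cum(U)/24$. Since $a>1$, \eqref{eq:U} gives $c_4\ge cP^2$ with $c>0$. Hence $\kappa=O(P)$ and $\ell^{(4)}\ge cP^2$ on $[-1,1]$, while
\[
r(x)\ge c_4(x^2-P)^2-O(P^3R^6)\,x^2\qquad\text{for }1\le|x|\le R .
\]
So \eqref{eq:criterion} holds for small $P$, and $\br\circ\br$ maps $\sym_0$ into itself. A fixed point $\mu$ gives the equilibrium $(\mu,\br(\mu))$.

By the moment formulas, each user faces a non-Gaussian disturbance $n$ of variance $1+a^2P$. By the entropy power inequality, a Gaussian input would already earn at least $\frac12\log(1+2\pi eP\,e^{-2h(n)})>u_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}\textup{(b)}]
Here $R=A^5$ and $V=1+A^2+P\le\sqrt R$ for large $A$. Constants in this proof are absolute. Let $\mu\in\sym_0$. Then $w=As'+d$, where $s'$ is a random sign and $\ex d^2\le a^2P^{12}\le P$.

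\emph{Step 1: reduction to binary interference.}
The density of $As'+z$ is $\phi e^{\psi_0}$, where now $\psi_0(y)=\log\cosh(Ay)-A^2/2$. It differs from $\phi e^\psi$ by at most $\ex|U-As'|\le2\eps$, and it exceeds $e^{-A^4}$ for $|y|\le A^2$. Thus $|\psi-\psi_0|\le4\eps e^{A^4}$ on this range. Outside it, $|\psi-\psi_0|\le2y^2$.

The functions $\Psi_j(x)=\ex[\psi(x+z)\He_j(z)]$ satisfy $\Psi_j'=\Psi_{j+1}$, and $|\Psi_j(x)|\le C(x^2+A^2)$ for $j\le5$. So replacing $w$ by $As'$ in $\ell^{(j)}(x)=\ex\Psi_j(x+w)$ costs at most $CA^2\ex(|d|+d^2)$ when $|x|\le1$ and $j\le4$. With $\ell_0(x)=\ex\psi_0(x+As'+z)$, these estimates and the Gaussian tail bound give
\begin{equation}
\label{eq:C4}
\|\ell-\ell_0\|_{C^4[-1,1]}\le e^{-A^3}.
\end{equation}

\emph{Step 2: verification of \eqref{eq:criterion}.}
We have $\ell_0''(x)=\frac12[\omega(A+x)+\omega(A-x)]$, where
\[
\omega(t)=A^2\int\frac{\phi(y-t)}{\cosh^2(Ay)}\,dy=A\phi(t)\int\frac{e^{tu/A-u^2/(2A^2)}}{\cosh^2u}\,du .
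\]
The formula for $\omega''$ has the extra factor $(t-u/A)^2-1$ in the last integrand. Since $\int e^u\cosh^{-2}u\,du=\pi$, dominated convergence gives
\[
\omega(t)\sim\pi A\phi(t),\qquad\omega''(t)\sim\pi A^3\phi(t),
\]
uniformly for $|t-A|\le1$. Together with \eqref{eq:C4}, this yields $\ell^{(4)}\ge e^{-A^2}$ on $[-1,1]$, as well as $\kappa\le4A\phi(A)$ and
\[
\ell(1)-\ell(0)\ge\int_{1/2}^1(1-x)\ell''(x)\,dx\ge\tfrac18A\phi(A-\tfrac12)\ge\tfrac1{10}A\phi(A)e^{A/2}.
\]
Convexity gives $\ell(\eps)-\ell(0)\le\kappa P$ and $\ell(x)-\ell(0)\ge|x|(\ell(1)-\ell(0))$ for $|x|\ge1$. Hence, for $1\le|x|\le A^5$,
\[
r(x)\ge|x|\big(\ell(1)-\ell(0)\big)-\kappa x^2\ge x^2A\phi(A)\Big(\frac{e^{A/2}}{10A^5}-4\Big)\ge P^4x^2 .
\]
By Lemma~\ref{lem:binary}, $\br$ maps $\sym_0$ into itself. A fixed point is a symmetric equilibrium.

\emph{Step 3: the equilibrium rate.}
The rate $u$ is at least $I(g;y)$, where $g\sim\normal(0,P)$ and $y=g+w+z$. Let $f(y)=y-A\max\{-1,\min\{1,y\}\}$. Linear estimation of $g$ from $f(y)$, followed by integration by parts in $g$, gives
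\[
I(g;y)\ge\frac{(\ex[gf(y)])^2}{2P\ex f(y)^2}=\frac{P\,(\ex f'(y))^2}{2\ex f(y)^2}.
\]
Here $\ex f'(y)=1-A\prob(|y|<1)\to1$. Also, $f$ is $A$-Lipschitz, and $f(As'+z)=z$ when $|z|\le A-1$. So $f(y)-z\to0$ in $L^2$, and $u\ge(1-o(1))P/2$. On the other hand, $u\le\frac12\log(1+P)$ and $u_G\sim P/(2(1+A^2))$. Both claims follow.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

With a common receiver, allowing arbitrary input laws creates no equilibria beyond the sum-capacity-achieving ones. The semidefinite program of the restricted game thus describes the covariances of all equilibria, and Gaussian signaling emerges from selfish learning without being imposed. With separate receivers, equilibria are still Gaussian under weak interference. Under strong interference and at low SNR, the restricted game can miss equilibria that are better for both users by an arbitrarily large factor.

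Three questions remain open. We do not know whether the symmetric channel \eqref{eq:sym} has non-Gaussian equilibria when $1/20<a^2<1$, or whether it has them at every SNR when $a>1$. Also, Theorem~\ref{thm:learning} assumes exact, fading-averaged feedback, and we have not extended it to the noisy and delayed observations considered in \cite{GM15}.

\end{document}
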